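# Sharp dimension-free exponents for the weighting subgradient algorithm with many objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** The weighting subgradient algorithm of Bento, Cruz Neto, Santos and Souza minimizes $m$ convex objectives with exogenous weights that may change at every iteration. We determine the cost of this freedom when the objectives are Lipschitz and each weight varies within a factor $\kappa>1$. If some point dominates all the iterates, suitable stepsizes give the $N$th iterate an error $O(N^{-1/(2\kappa)})$, in place of the classical $N^{-1/2}$. If moreover the objectives are smooth and the steps are constant and unrelaxed, the classical $N^{-1}$ becomes $N^{-2/(\kappa+1)}$. Without a dominating point, suppose that the feasible set is compact and the ideal point can be approached within $\zeta$. Then, under the divergent series rule, all cluster points approach it within $O(\zeta^{1/\kappa})$. These bounds depend neither on $m$ nor on the dimension, and among such bounds all three exponents are optimal. No stepsizes fixed in advance improve the first one. A polynomial loss occurs already for two objectives and every $\kappa>1$, although we do not find its exact exponent. In a fixed dimension, the first and third bounds hold with the classical exponents.

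**Keywords** Pareto optimality · Multiobjective optimization · Projected subgradient method · Weighting method · Last iterate

## 1 Introduction

A common way of minimizing several functions at once is to minimize a weighted sum of them; see Miettinen [12]. For nonsmooth convex functions this can be done with the projected subgradient method, studied by Alber et al. [1]. Bello Cruz [3] gave a vector version that avoids scalarization. Bento et al. [4] proposed the weighting subgradient algorithm (WSA), in which the user may change the weights at every step. They proved convergence to a Pareto optimal point when some feasible point dominates all the iterates and the weights stay away from zero. Their theorem gives no rate, and it says nothing when the first assumption fails, however slightly.

With constant weights the behavior of the last iterate is well understood. The standard stepsizes lose a logarithmic factor with respect to $N^{-1/2}$; see Shamir and Zhang [14] and Harvey et al. [7]. Other stepsizes remove this factor, as shown by Jain et al. [8] and Zamani and Glineur [15], and it also disappears in a fixed dimension; see Beretta et al. [5]. For several functions, rates are available when they are used in fixed proportions [10, 11], and when they share a minimizer and the algorithm selects the weights [9]. We know of no earlier rate for the last iterate under arbitrary exogenous weights.

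We show that variable weights change the exponent of the rate, and we find the new exponent. Suppose that the objectives are Lipschitz and that each weight varies within a factor $\kappa>1$. The orders of the error in objective values are as follows.

| Setting | Constant weights | Variable weights |
|---|---|---|
| Dominating point, suitable stepsizes | $N^{-1/2}$ | $N^{-1/(2\kappa)}$ |
| Dominating point, smooth objectives, unrelaxed constant steps | $N^{-1}$ | $N^{-2/(\kappa+1)}$ |
| Cluster points on a compact set, ideal point attainable within $\zeta$ | $\zeta$ | $\zeta^{1/\kappa}$ |

The bounds in the last column hold for every number of objectives and in every dimension. Our main result, Theorem 4, shows that none of these exponents can be increased. Each is approached by examples with a sufficiently large fixed number of objectives and growing dimension. For the last two rows the examples are multiobjective linear programs. In particular, letting the weights fluctuate by one percent already costs a power of $N$ in the worst case.

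The upper bounds use a comparison point that moves with the iterates, an idea due to Zamani and Glineur [15] which refines [14]. The examples are specified through Gram matrices, as in performance estimation [6]. The new ingredient is a self-similar polygonal path along which each weighted sum decreases while it is in use, and yet all the objectives grow geometrically.

Section 2 fixes the notation and Sect. 3 describes the algorithm. The upper bounds are proved in Sect. 4 and the lower bounds in Sect. 5. Section 6 indicates what remains open.

## 2 Preliminaries

We write $u\preceq v$ if $u_i\le v_i$ for all $i$, and $u\prec v$ if all these inequalities are strict. The vector of ones is $\mathbf 1$, and $t_+=\max\{t,0\}$. We consider the problem
$$\min_{x\in C}F(x)=(F_1(x),\dots,F_m(x)),\tag{1}$$
where $C\subset\mathbb R^n$ is nonempty, closed and convex, and each $F_i$ is convex on an open convex set containing $C$. A *weight* is a vector $\lambda\succeq0$ with $\sum_i\lambda_i=1$, and we put $F_\lambda=\sum_i\lambda_iF_i$.

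**Definition 1** A point $\bar x\in C$ is *Pareto optimal* if $x\in C$ and $F(x)\preceq F(\bar x)$ imply $F(x)=F(\bar x)$. The *ideal point* is the vector $(\inf_CF_i)_{i}$. Problem (1) is *normalized* if all subgradients of the $F_i$ at points of $C$ have norm at most one.

Let $P_D$ be the projection onto a closed convex set $D$, and let $N_D$ be its normal cone. For $p\in D$,
$$p=P_D(x)\iff x-p\in N_D(p).\tag{2}$$
We also use three standard facts.

**Proposition 1**

(i) For $x\in D$, the subdifferential of $\operatorname{dist}(\cdot,D)$ at $x$ is $\{\nu\in N_D(x):\|\nu\|\le1\}$.

(ii) (See [2, Lemma 2.3]) If $H$ is convex with $1/\alpha$-Lipschitz gradient, $x,y\in C$ and $x^+=P_C(x-\alpha\nabla H(x))$, then
$$\|x^+-y\|^2\le\|x-y\|^2+2\alpha\,(H(y)-H(x^+)).$$

(iii) If $R:\mathbb R\to\mathbb R$ is even, continuous and integrable, with a nonnegative integrable Fourier transform, then every matrix $(R(t_j-t_k))_{j,k}$ is positive semidefinite.

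## 3 The algorithm

We state the method of [4] in projected form. We omit its stopping tests and also allow $\gamma_k=1$.

**Weighting Subgradient Algorithm (WSA)**

The data are weights $\lambda^k$, stepsizes $\alpha_k>0$ and relaxation parameters $\gamma_k\in(0,1]$.

*Step 0:* Choose $x^0\in C$ and set $k=0$.

*Step 1:* Select $s_i^k\in\partial F_i(x^k)$. Put $s^k=\sum_i\lambda_i^ks_i^k$ and $\eta_k=\max\{1,\|s_1^k\|,\dots,\|s_m^k\|\}$.

*Step 2:* Put
$$x^{k+1}=x^k+\gamma_k\Big(P_C\Big(x^k-\frac{\alpha_k}{\eta_k}s^k\Big)-x^k\Big),$$
increase $k$ by one and return to Step 1.

The divergent series rule used in [4] is
$$\sum_k\gamma_k\alpha_k=+\infty,\qquad\sum_k\alpha_k^2<+\infty.\tag{3}$$
We impose it only where stated. From now on the problem is normalized, so $\eta_k=1$.

**Remark 1** Every bounded run with bounded stepsizes can be normalized. Intersecting $C$ with a large ball does not change the run, and on this set the subgradients are bounded by some $L\ge1$. The same iterates are then generated for $F/L$ with the stepsizes $L\alpha_k/\eta_k\in[\alpha_k,L\alpha_k]$.

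Put $h_k=\gamma_k\alpha_k$ and $t_k=\sum_{j<k}h_j$. Let $x(t)$ be the piecewise affine curve with $x(t_k)=x^k$. It lies in $C$.

**Lemma 1** For $t\in(t_k,t_{k+1})$ and $y\in C$, we have $\|\dot x(t)\|\le1$ and
$$\langle\dot x(t),x(t)-y\rangle\le F_{\lambda^k}(y)-F_{\lambda^k}(x^k)+\alpha_k.\tag{4}$$

*Proof* Let $w=\dot x(t)$ and $p=x^k+\alpha_kw=P_C(x^k-\alpha_ks^k)$. Since $P_C$ is nonexpansive, $\|w\|\le1$. By (2), $\langle s^k+w,p-y\rangle\le0$. As $p-x(t)$ is a nonnegative multiple of $w$,
$$\langle w,x(t)-y\rangle\le\langle w,p-y\rangle\le\langle s^k,y-p\rangle\le\langle s^k,y-x^k\rangle+\alpha_k.$$
The subgradient inequality gives (4). □

## 4 Convergence analysis

The two assumptions of [4] are the following. We write the second in quantitative form.

**R1.** There is $z\in C$ with $F(z)\preceq F(x^k)$ for all $k$.

**R2($\kappa$).** There is $\underline\lambda\succ0$ with $\underline\lambda\preceq\lambda^k\preceq\kappa\underline\lambda$ for all $k$.

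Only the lower bound on $\lambda^k$ appears in [4], but it implies the upper bound for some $\kappa$. Throughout this section we assume R2($\kappa$) with $\kappa>1$. We assume R1 only where stated.

Fix a point $z\in C$ and a vector $\ell$ with $\ell\preceq F(x^k)$ for all $k$. We measure the error by
$$f(x)=\sum_{i=1}^m\underline\lambda_i\,(F_i(x)-\ell_i)_+,\qquad\text{and put}\quad\zeta=f(z).$$
Note that $1/\kappa\le\sum_i\underline\lambda_i\le1$, and that $f$ is convex, nonnegative and 1-Lipschitz on $C$.

**Remark 2** Under R1 we take $\ell=F(z)$, so that $\zeta=0$. If (3) also holds, then $F(z)$ is the Pareto optimal limit of $F(x^k)$, by the proof of [4, Theorem 2], and $f(x^k)$ is a weighted distance to this limit. Without R1 we may take for $\ell$ the ideal point, when it is finite. The least possible $\zeta$ then measures the conflict between the objectives.

**Lemma 2** For $t\in(t_k,t_{k+1})$ and $y\in C$,
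$$\langle\dot x(t),x(t)-y\rangle\le\kappa f(y)-f(x(t))+2\alpha_k.\tag{5}$$

*Proof* By R2($\kappa$) and the choice of $\ell$, for all $j$ and $k$,
$$F_{\lambda^k}(y)-F_{\lambda^k}(x^j)=\langle\lambda^k,F(y)-\ell\rangle-\langle\lambda^k,F(x^j)-\ell\rangle\le\kappa f(y)-f(x^j).\tag{6}$$
Combine this with (4) and $f(x^k)\ge f(x(t))-\alpha_k$. □

Let $0\le p<N$, and let $D>0$ satisfy $\|x^k-z\|\le D$ for $p\le k\le N$. Define
$$T=t_N-t_p,\qquad\bar\alpha=\max_{p\le k<N}\alpha_k,\qquad\varepsilon=\zeta+\bar\alpha+\frac{D^2}{T}.$$
Integrating (5) with $y=z$ gives
$$\min_{t_p\le t\le t_N}f(x(t))\le2\kappa\varepsilon.\tag{7}$$
Thus the best point of the run has the classical accuracy. For the last point we have the following bound.

**Theorem 1** With $c_\kappa=\frac\kappa2+2+\frac2{\kappa-1}$,
$$f(x^N)\le\zeta+c_\kappa D^{1-1/\kappa}\varepsilon^{1/\kappa}.$$

*Proof* If $\varepsilon\ge D$, this follows from $f(x^N)\le\zeta+D$. Otherwise put
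$$\tau=D(\varepsilon/D)^{1/\kappa},\qquad U=D^2/\varepsilon,\qquad b=\frac2{\kappa+1}.$$
Then $\tau\le D\le U\le T$ and $(\tau/U)^b=\tau^2/D^2$. Let
$$u(t)=t_N+\tau-t,\qquad\rho(t)=\frac1{(\kappa+1)u(t)}.$$
We work on the subinterval of $[t_p,t_N]$ on which $u$ decreases from $U$ to $\tau$. On it, solve
$$\dot y=\rho\,(x-y),\qquad\dot v=\rho\,(f(x)-v),$$
with initial values $z$ and $\zeta$. The point $y(t)$ is an average of $z$ and of earlier points of the curve, and $v(t)$ is the same average of the values of $f$. Hence $y(t)\in C$ and $f(y(t))\le v(t)$.

Consider $\Phi=\frac12\|x-y\|^2+(\kappa+1)uv$. By (5), except at the times $t_k$,
$$\dot\Phi\le\big(\kappa v-f(x)+2\bar\alpha\big)-\rho\|x-y\|^2-(\kappa+1)v+\big(f(x)-v\big)=2\bar\alpha-2\rho\Phi.$$
So the derivative of $u^{-b}\Phi$ is at most $2\bar\alpha u^{-b}$. Integrating, and using $U\zeta\le D^2$ and $U\bar\alpha\le D^2$, we get
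$$\Phi(t_N)\le\Big(\frac\tau U\Big)^b\Big(\frac{D^2}2+(\kappa+1)U\zeta+\frac{2\bar\alpha U}{1-b}\Big)\le(\kappa+1)\tau^2\Big(\frac54+\frac2{\kappa-1}\Big).$$
Finally,
$$f(x^N)\le v(t_N)+\|x^N-y(t_N)\|\le\frac{\Phi(t_N)}{(\kappa+1)\tau}+\frac{(\kappa+1)\tau}2\le c_\kappa\tau.\qquad\square$$

**Corollary 1** The following hold, with constants depending only on $\kappa$.

(i) Assume R1, $\|x^0-z\|\le1$ and $\gamma_k\ge1/2$. If $\alpha_k=N^{-1/2}$ for $k<N$, then $f(x^N)=O(N^{-1/(2\kappa)})$. If $\alpha_k=1/(\sqrt{k+2}\,\log(k+2))$, a choice that satisfies (3), then $f(x^N)=O\big((N^{-1/2}\log N)^{1/\kappa}\big)$.

(ii) Assume (3), let $C$ have diameter at most one, and let $\ell$ be the ideal point. Then every cluster point $\bar x$ satisfies $f(\bar x)\le(1+c_\kappa)\zeta^{1/\kappa}$.

*Proof* Under R1, (5) with $y=z$ gives $\|x^k-z\|^2\le1+4\sum_{j<k}\alpha_j^2$. For (i), apply Theorem 1 with $p=0$ and $p=\lfloor N/2\rfloor$, respectively. For (ii), take $D=1$ and note that $\zeta\le1$. Letting $N\to\infty$ and then $p\to\infty$ makes $\varepsilon$ tend to $\zeta$. □

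For smooth objectives, a discrete version of the argument extends the classical estimate for the projected gradient method.

**Theorem 2** Assume R1. Suppose that each $\nabla F_i$ is $1/\alpha$-Lipschitz, and that $\alpha_k=\alpha$ and $\gamma_k=1$ for all $k$. Then, for $N\ge1$,
$$f(x^N)\le\frac{\|x^0-z\|^2}{2\alpha\,N^{2/(\kappa+1)}}.$$

*Proof* Proposition 1(ii) and (6) give, for $y\in C$,
$$\|x^{k+1}-y\|^2+2\alpha f(x^{k+1})\le\|x^k-y\|^2+2\alpha\kappa f(y).\tag{8}$$
Put $B_k=(\kappa+1)(N-k)$, $y^0=z$, $y^k=(B_ky^{k-1}+x^k)/(B_k+1)$, and
$$\Phi_k=\|x^k-y^{k-1}\|^2+2\alpha\big(f(x^k)+B_kf(y^{k-1})\big).$$
By (8), $\Phi_1\le\|x^0-z\|^2$. For $1\le k<N$, (8) and the convexity of $f$ yield
$$\Phi_{k+1}\le\|x^k-y^k\|^2+2\alpha(B_k-1)f(y^k)\le\Big(\frac{B_k}{B_k+1}\Big)^2\Phi_k,$$
where we used $(B_k-1)(B_k+1)\le B_k^2$. By Bernoulli's inequality,
$$\prod_{j=1}^{N-1}\Big(1+\frac1{(\kappa+1)j}\Big)\ge\prod_{j=1}^{N-1}\Big(1+\frac1j\Big)^{1/(\kappa+1)}=N^{1/(\kappa+1)}.$$
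Since $2\alpha f(x^N)\le\Phi_N$, the result follows. □

The loss in Theorem 1 can be avoided if the constant is allowed to depend on the dimension.

**Theorem 3** With $\varepsilon$ as in Theorem 1 and $J=2^{2^n}$, we have $f(x^N)\le2\kappa(\kappa+1)^J\varepsilon$.

*Proof* Put $e_j=2\kappa(\kappa+1)^j\varepsilon$ and suppose that $f(x^N)>e_J$. By (7), for $0\le j\le J$ there is a last time $r_j\in[t_p,t_N]$ with $f(x(r_j))=e_j$. These times increase with $j$. Let $y_j=x(r_j)$. For $r_{i+1}\le t\le t_N$ we have $f(x(t))\ge(\kappa+1)e_i$, so the right side of (5) is negative for $y=y_i$. Therefore
$$\|y_l-y_i\|<\|y_j-y_i\|\qquad\text{whenever }i<j<l.\tag{9}$$

We conclude by a pigeonhole argument of Erdős–Szekeres type. Assign to each pair $i<j$ a closed orthant containing $y_j-y_i$. Let $O_j$ be the set of orthants assigned to the pairs $(i,j)$ with $i<j$. There are only $J$ sets of orthants, so $O_j=O_l$ for some $j<l$. The orthant of $(j,l)$ is then also the orthant of some pair $(i,j)$. Hence $\langle y_j-y_i,y_l-y_j\rangle\ge0$, which contradicts (9). □

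## 5 Worst-case examples

In our examples the iterates follow consecutive edges of a simplex. The $k$th edge has length of order $\sigma^k$ and is traversed in a time of order $r^k$, while the objectives have values of order $g^k$. The next definition lists what is needed. Coordinates of vectors in $\mathbb R^m$ are indexed modulo $m$.

**Definition 2** Let $0<\sigma<1<g$ and $r=\sigma^2/g$. The pair $(\sigma,g)$ is *admissible for $(m,\kappa)$* if there are constants $\delta\in(0,1)$, $B\ge1$, $S>0$ and $0<a<a'<\kappa a$ with the following property. For every $K\ge1$ and all durations $\tau_0,\dots,\tau_{K-1}$ with
$$|\tau_kr^{-k}-1|\le\delta,\tag{10}$$
there are points $X_0,\dots,X_K$ in a Euclidean space and vectors $w^0,\dots,w^{K-1}\in[a,a']^m$, each with coordinate sum $S$, such that:

(C1) for each $j$, we have $\|X_j-X_0\|\le B$, and $X_j$ is at distance at least $\sigma^j/B$ from the affine hull of the other points;

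(C2) for $0\le k<K$ and $0\le j\le K$,
$$\langle X_{k+1}-X_k,X_k-X_j\rangle\le\tau_k\,(w_j^kg^j-w_k^kg^k),$$
with equality for $j=k+1$.

The *exponent* of the pair is $\log(1/\sigma)/\log(g/\sigma)\in(0,1)$.

The main construction comes next. Its kernel is obtained by asking for equality in (5), without the stepsize term, whenever $y$ is an earlier point of a self-similar curve.

**Lemma 3** Let $1<\kappa_0<\kappa$. There is a pair with exponent $1/\kappa_0$ that is admissible for $(m,\kappa)$ for all sufficiently large $m$.

*Proof* Put $\beta=1/(\kappa_0+1)$ and $p=1-2\beta>0$. Fix $\varepsilon\in(0,1/5)$ with $\kappa_0<\kappa(1-4\varepsilon)$.

*The kernel.* The function $R_0(t)=\kappa_0e^{-\kappa_0\beta|t|}-e^{-\beta|t|}$ has Fourier transform
$$\frac{2\beta}{\beta^2+\xi^2/\kappa_0^2}-\frac{2\beta}{\beta^2+\xi^2}\ge0.$$
Let $\chi$ be the convolution of a smooth, even, compactly supported probability density with itself. Then $R=R_0*\chi$ is smooth and satisfies the hypotheses of Proposition 1(iii).

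Define $U(l)=e^{\beta l}(\beta R(l)-R'(l))$, and define $U_0$ from $R_0$ in the same way. Since $\kappa_0\beta=1-\beta$,
$$U_0(l)=\kappa_0e^{-pl}-2\beta\quad(l>0),\qquad U_0(l)=-\kappa_0p\,e^{l}\quad(l<0).$$
Moreover, $U(l)=\int U_0(l-t)e^{\beta t}\chi(t)\,dt$, so $U$ is bounded and Lipschitz.

We have $U_0\le\psi-2\beta$, where $\psi(l)=\kappa_0\min\{1,e^{-pl}\}$ is bounded and Lipschitz. Also $R'(0)=0$, so $U(0)=\beta R(0)$, which tends to $\beta(\kappa_0-1)=1-2\beta$ as the support of $\chi$ shrinks. We can therefore fix $\chi$ so that
$$U(l)-U(0)\le\psi(l)-1+\varepsilon/2\qquad\text{for all }l\in\mathbb R.\tag{11}$$

*The points.* For a small $q>0$, let $\sigma=e^{-\beta q}$ and $g=e^{pq}$. The exponent of this pair is $\beta/(p+\beta)=1/\kappa_0$. By Proposition 1(iii), there are vectors $Y_0,\dots,Y_K$ with $\langle Y_j,Y_k\rangle=R((k-j)q)/q$. Take orthonormal vectors $E_j$ orthogonal to all of them, and set
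$$X_j=\sigma^j\,(Y_j+\sqrt q\,E_j).$$
These points are bounded independently of $K$. The component along $E_j$ keeps $X_j$ at distance at least $\sqrt q\,\sigma^j$ from the affine hull of the others. Thus (C1) holds.

Write $l=(k-j)q$. The derivative of $e^{-\beta t}R(t)$ is $-e^{-2\beta t}U(t)$, so
$$\langle\sigma^{k+1}Y_{k+1}-\sigma^kY_k,\sigma^jY_j\rangle=-\frac{\sigma^{2k}}q\int_0^qe^{-2\beta t}U(l+t)\,dt.$$
The vectors $E_j$ contribute at most $2q\sigma^{2k}$ in absolute value to the left side of (C2). By (10), $\tau_kg^k=\sigma^{2k}(1+O(\delta))$. Hence, uniformly in $j$, $k$ and $K$,
$$J_{kj}:=\frac{\langle X_{k+1}-X_k,X_k-X_j\rangle}{\tau_kg^k}=U(l)-U(0)+O(q+\delta).$$
In view of (11), we can fix $q$ and $\delta$ so small that
$$J_{kj}\le\kappa_0\min\{1,g^{j-k}\}-1+\varepsilon,\qquad|J_{k,k+1}|\le\varepsilon,\qquad g-1\le\varepsilon.\tag{12}$$

*The weights.* Let $m\ge3$ satisfy $\kappa_0g^{1-m}\le\varepsilon$. Give all coordinates of $w^k$ the value $\kappa_0$, except
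$$w_k^k=1-3\varepsilon+u_k,\qquad w_{k+1}^k=1-3\varepsilon-u_k,\qquad u_k=\frac{(1-3\varepsilon)(g-1)-J_{k,k+1}}{1+g}.$$
The coordinate sum does not depend on $k$. By (12), $|u_k|\le\varepsilon$, so the two exceptional coordinates lie in $[1-4\varepsilon,1-2\varepsilon]$. We take $a=1-4\varepsilon$ and $a'=\kappa_0$.

Condition (C2) reads $J_{kj}\le w_j^kg^{j-k}-w_k^k$. It is an equality for $j=k$, and for $j=k+1$ by the choice of $u_k$. If $j$ is congruent to neither $k$ nor $k+1$, it follows at once from (12). Two cases remain.

- If $j<k$, then $k-j\ge m-1$, and (12) gives $J_{kj}\le2\varepsilon-1\le-w_k^k$.
- If $j>k+1$, then $j-k\ge m$. Hence $w_j^kg^{j-k}\ge\varepsilon g^m\ge\kappa_0$, and (12) applies again. □

For two objectives a simpler construction gives a weaker exponent. Define
$$\theta_2(\kappa)=\left(1+\frac{\log\frac{\kappa+1}2}{\log\frac{20\kappa}{\kappa-1}}\right)^{-1}.$$
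This function is continuous, is smaller than one for every $\kappa>1$, and tends to zero as $\kappa\to\infty$.

**Lemma 4** Let $1<\kappa_0<\kappa$. The pair $\sigma=(\kappa_0-1)/(20\kappa_0)$, $g=(\kappa_0+1)/2$ is admissible for $(2,\kappa)$. Its exponent is $\theta_2(\kappa_0)$.

*Proof* Take $\delta=1/3$. Let $w_j^k=\kappa_0$ if $j-k$ is even and $w_j^k=1$ otherwise, and write $H_k(j)=w_j^kg^j$. We prescribe the increments $D_k=X_{k+1}-X_k$ by
$$\langle D_k,D_j\rangle=\tau_k\,(H_k(j)-H_k(j+1)),\qquad0\le j\le k<K.\tag{13}$$
The right side is at most $\tau_k\kappa_0g^{j+1}$ in absolute value.

Divide the $(k,j)$ entry of this symmetric matrix by $\sigma^{k+j}$. The diagonal entries then lie between $(\kappa_0-1)/3$ and $2(\kappa_0-1)/3$. The absolute values of the other entries in any row add up to at most
$$2\cdot\frac43\,\kappa_0g\sum_{l\ge1}(\sigma/g)^l\le3\kappa_0\sigma<\frac{\kappa_0-1}6.$$
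So the eigenvalues of the scaled matrix lie in $[(\kappa_0-1)/6,\kappa_0-1]$. Hence the $D_k$ exist, and $\|D_k\|\le\sqrt{\kappa_0-1}\,\sigma^k$.

The difference between $X_j$ and an affine combination of the other points has the form $\sum_lc_lD_l$ with $c_{j-1}-c_j=1$, where $c_{-1}=c_K=0$. Its norm is therefore at least $\frac12\sqrt{(\kappa_0-1)/6}\,\sigma^j$. This proves (C1).

By (13), condition (C2) is an equality for $j\le k+1$. For $j\ge k+2$ it reduces to
$$-\sum_{l=k+1}^{j-1}\langle D_k,D_l\rangle\le\tau_k\,(H_k(j)-g^{k+1}).$$
The left side is at most $\kappa_0g^{k+1}\sum_{l>k}\tau_l\le3\kappa_0r\,\tau_kg^{k+1}$. The right side is at least $(g-1)\tau_kg^{k+1}$. Since $3\kappa_0r\le3\kappa_0\sigma<g-1$, the inequality holds. □

We now attach objectives to an admissible pair. The symbols $\lesssim$ and $\gtrsim$ hide positive factors that depend only on $m$, $\kappa$, the pair and its constants. We write $\bar\mu=\mathbf 1/m$.

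**Lemma 5** Let $(\sigma,g)$ be admissible for $(m,\kappa)$. There are a vector $\underline\lambda\succ0$ and constants $L_0,c_1>0$ and $d\ge B$, with $d^2\ge S/(1-r)$, that have the following property. Given $K$ and durations satisfying (10), put
$$M=(g/\sigma)^K,\qquad L=L_0M.$$
Then the points $X_j$ can be placed in $\mathbb R^{K+1}$, together with a vector $W$ of norm $d$, an affine map $A:\mathbb R^{K+1}\to\mathbb R^m$ and weights $\mu^0,\dots,\mu^{K-1}$, so that the following hold for $Q=\operatorname{conv}\{X_0-W,X_0+W,X_1,\dots,X_K\}$.

(i) The weights $\mu^k$ and $\bar\mu$ lie between $\underline\lambda$ and $\kappa\underline\lambda$.

(ii) Each $A_i$ is $L$-Lipschitz, nonnegative on $Q$ and zero at $X_0-W$. Also, $c_1g^j\le A_i(X_j)\le Sg^j$ and $A_{\bar\mu}(X_j)=Sg^j/m$.

(iii) The vector $\nu^k=-\nabla A_{\mu^k}-(X_{k+1}-X_k)/\tau_k$ is normal to $Q$ at every point of $[X_k,X_{k+1}]$. Both $\nu^k$ and $(X_{k+1}-X_k)/\tau_k$ have norm at most $L$.

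(iv) The vector $\bar\nu=-\nabla A_{\bar\mu}+\frac S{md^2}W$ is normal to $Q$ at every point of $[X_0-W,X_0+W]$, and $\|\bar\nu\|\le L$.

*Proof* Let $c_1\in(0,a)$ solve $a'-c_1=\kappa(a-c_1)$, and put $S'=S-mc_1$. With $\mathbf e_j$ the coordinate vectors of $\mathbb R^m$, define
$$\underline\lambda=\frac{a-c_1}{S'}\mathbf 1,\qquad\mu^k=\frac{w^k-c_1\mathbf 1}{S'},\qquad\varphi^j=g^j(S'\mathbf e_j+c_1\mathbf 1).$$
Then (i) holds, where for $\bar\mu$ we use $a\le S/m\le a'$. Moreover,
$$\langle\mu^k,\varphi^j\rangle=w_j^kg^j,\qquad\langle\bar\mu,\varphi^j\rangle=Sg^j/m.$$

Identify the affine hull of the $X_j$ with $\mathbb R^K$. By (C1), the barycentric coordinates $b_j$ satisfy $\|\nabla b_j\|\le B\sigma^{-j}$. On $\mathbb R^K$ set
$$A=\sum_jb_j\varphi^j,\qquad W_0=\sum_j\Big(\sum_{k=j}^{K-1}\tau_kw_0^k\Big)\nabla b_j.$$
Then $\|\nabla A_i\|\lesssim M$. Since $r<\sigma$, we also have $\|W_0\|\lesssim1$. Fix a constant $d$ that satisfies the stated inequalities and is always at least $2\|W_0\|$. In $\mathbb R^K\times\mathbb R$ put
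$$W=\big(W_0,\sqrt{d^2-\|W_0\|^2}\big),$$
and extend $A$ affinely by requiring $\langle\nabla A_i,W\rangle=\varphi_i^0$. The gradients still have norm $\lesssim M$. This determines $L_0$ and proves (ii). By construction,
$$\langle W,X_{k+1}-X_k\rangle=-\tau_kw_0^k<0.\tag{14}$$

Condition (C2) says that $\langle\nu^k,X_j-X_k\rangle\le0$ for all $j$, with equality for $j=k+1$. By (14), $\langle\nu^k,W\rangle=0$. So $\nu^k$ is normal to $Q$ along $[X_k,X_{k+1}]$. The two vectors in (iii) are orthogonal and add up to $-\nabla A_{\mu^k}$, which gives the bound on their norms.

Finally, $\bar\nu$ is the component of $-\nabla A_{\bar\mu}$ orthogonal to $W$. By (ii) and (14), $\langle\bar\nu,X_j-X_0\rangle\le0$ for all $j$. This proves (iv). □

We can now prove the main result.

**Theorem 4** Let $\kappa>1$. Suppose that either $\theta>1/\kappa$ and $m$ is sufficiently large in terms of $\kappa$ and $\theta$, or $\theta>\theta_2(\kappa)$ and $m=2$. Then there is $c>0$ for which the following hold. All the problems are normalized and have $m$ objectives, and all the weights satisfy R2($\kappa$) with one fixed $\underline\lambda$.

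(i) For every $N\ge1$ and every choice of $\alpha_k$ and $\gamma_k$, there are an unconstrained problem whose objectives have a common minimizer $z$, and a run with $\|x^0-z\|\le1$, such that
$$F_i(x^N)\ge F_i(z)+cN^{-\theta/2}\qquad\text{for all }i.$$
If $t_N\le\sqrt N$, the dimension is $O(1+\log N)$.

(ii) Let $\alpha_k=\gamma_k=1$. For every sufficiently large $N$ there are affine objectives on a polytope in dimension $O(\log N)$, with a common minimizer $z$, and a run with $\|x^0-z\|\le1$, such that
$$F_i(x^N)\ge F_i(z)+cN^{-2\theta/(1+\theta)}\qquad\text{for all }i.$$

(iii) For every sufficiently small $\zeta>0$ there are affine objectives on a simplex $C$ of diameter at most one and dimension $O(\log(1/\zeta))$, and a point $z\in C$ with $F_i(z)\le\min_CF_i+\zeta$ for all $i$, that have the following property. For every $x^0\in C$ and all parameters satisfying (3), some sequence of weights produces a cluster point $\bar x$ with
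$$F_i(\bar x)\ge F_i(z)+c\,\zeta^\theta\qquad\text{for all }i.$$

*Proof* The three bounds weaken as $\theta$ increases. By Lemmas 3 and 4, we may thus assume that $\theta$ is the exponent of an admissible pair. We use the notation of Lemma 5 and the identities
$$\sigma^K=M^{-\theta}=Mr^K=g^K/M.\tag{15}$$

**(i)** Here $x^{k+1}=x^k-h_ks^k$. Put $T=t_N$ and $E=N^{-\theta/2}$. Let $c_0\le1/6$ be a small positive constant, to be fixed below.

*Two elementary cases.* If $T\le1$, take all $F_i(x)=|x|/2$ on $\mathbb R$ and $x^0=1$. Then $F_i(x^N)\ge1/4$.

Suppose next that $h_k\ge c_0\max\{E,T-t_k\}$ for some $k<N$. Take all $F_i(x)=\max\{-x,c_0x/2\}$. Stay at $0$ until step $k$, and then use the subgradient $-1$. The remaining time is at most $h_k/c_0$, so $x^N\ge h_k/2$ and $F_i(x^N)\ge c_0^2E/4$.

We may therefore assume that
$$T>1,\qquad h_k<c_0\max\{E,T-t_k\}\quad\text{for all }k<N.\tag{16}$$

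*Division of time.* If $T\le\sqrt N$, let $p=0$. Otherwise let $p$ be the first index with $t_p\ge T/3$. In both cases $t_p\le T/2$, by (16). Let $K\ge1$ be the least integer with
$$L\ge7d\min\{T,\sqrt N\}.$$
Then $M\lesssim\min\{T,\sqrt N\}$. Divide $[t_p,T]$ into consecutive intervals of lengths $\omega r^k$, $0\le k<K$. Here $(1-r)T/2\le\omega\le T$, and (15) gives
$$\omega r^K=\frac\omega M\,M^{-\theta}\gtrsim E.\tag{17}$$

The $j$th interior division point is at a distance $u_j\le\omega r^j/(1-r)$ from $T$. If it lies in $[t_l,t_{l+1})$, move it to $t_l$. By (16) and (17), it moves by at most
$$h_l\le2c_0(E+u_j)\lesssim c_0\,\omega r^j.$$
We fix $c_0$ so small that the new lengths are $\omega\tau_k$, with $\tau_k$ satisfying (10). Apply Lemma 5 to these durations, and move the origin to $X_0-W$.

*The run from step $p$ on.* We first use the steps $\tilde h_l=h_l/\omega$ and the functions
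$$G_i=A_i+L\operatorname{dist}(\cdot,Q).$$
These are convex, $2L$-Lipschitz, nonnegative, and zero at the origin. By Proposition 1(i) and Lemma 5(iii), $\nabla A_i+\nu^k$ is a subgradient of $G_i$ at every point of $[X_k,X_{k+1}]$. The $\mu^k$-weighted sum of these subgradients is $-(X_{k+1}-X_k)/\tau_k$.

Use these subgradients and weights during the $k$th interval. Its steps $\tilde h_l$ add up to $\tau_k$, so they lead exactly from $X_k$ to $X_{k+1}$. Hence a run that is at $X_0=W$ at step $p$ reaches $X_K$ at step $N$. If $p=0$, we start at $X_0$.

*The run before step $p$.* If $p>0$, we start at the minimizer $0$ and use the first $p$ steps to reach $X_0$. Put
$$\rho=\Big(\sum_{l<p}\tilde h_l^2\Big)^{1/2}\ge\frac{t_p}{\omega\sqrt N}\ge\frac1{3\sqrt N}.$$
Enlarge the space by replacing the line $\mathbb RW$ with a $p$-dimensional space, leaving its orthogonal complement unchanged. Choose an orthonormal basis $e_0,\dots,e_{p-1}$ of the new space so that $W/d=\sum_{l<p}(\tilde h_l/\rho)e_l$. Let $\Pi$ be the orthogonal projection onto the original space $\mathbb R^{K+1}$, and let
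$$\mathcal K=\{x:\langle e_l,x\rangle\ge0\text{ for all }l<p\}.$$
Replace $G_i$ by $G_i\circ\Pi+L\operatorname{dist}(\cdot,\mathcal K)$, which is $3L$-Lipschitz, nonnegative and zero at the origin. Since $d\ge B$, we have $\langle W,\cdot\rangle\ge0$ on $Q$, and so $Q\subset\mathcal K$. The run from step $p$ on therefore remains valid.

Put $\beta=S/(md)\le d$ and $d_j=d+\beta(t_p-t_j)/\omega$ for $0\le j\le p$. As $t_p\le T-t_p\le\omega/(1-r)$, we have $d\le d_j\le2d$. Define
$$y^j=d_j\sum_{l<j}\frac{\tilde h_l}\rho\,e_l.$$
Then $y^0=0$, $y^p=X_0$ and $\Pi y^j\in[0,2W]$. For $j<p$,
$$\frac{y^j-y^{j+1}}{\tilde h_j}=\frac\beta dW-\pi^j,\qquad\pi^j=\frac{d_{j+1}}\rho\,e_j+\beta\sum_{l=j}^{p-1}\frac{\tilde h_l}\rho\,e_l.$$
Here $-\pi^j\in N_{\mathcal K}(y^j)$ and $\|\pi^j\|\le6d\sqrt N+d\le L$. By Proposition 1(i) and Lemma 5(iv), $\nabla A_i+\bar\nu-\pi^j$ is a subgradient of $G_i$ at $y^j$. The $\bar\mu$-weighted sum of these subgradients is $\frac\beta dW-\pi^j$. So $y^0,\dots,y^p$ is a run with weights $\bar\mu$.

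*Normalization.* Set
$$F_i(x)=\frac\omega{9L^2}\,G_i\Big(\frac{3L}\omega x\Big),\qquad z=0.$$
These functions are 1-Lipschitz. The run above, multiplied by $\omega/(3L)$, is a run of WSA with the given steps $h_l$. Its starting point is $z$ if $p>0$, and has norm $\omega d/(3L)\le1$ if $p=0$. By (15) and (17),
$$F_i(x^N)\ge\frac{c_1\omega g^K}{9L^2}\gtrsim\omega r^K\gtrsim E.$$
When $p=0$, the dimension is $K+1=O(1+\log N)$.

**(ii)** Let $K$ be the largest integer with $Nr^K\ge1/(\delta(1-r))$. For large $N$ we have $K\ge1$. Divide $[0,N]$ into intervals of lengths $\omega r^k$, $0\le k<K$, so that $(1-r)N\le\omega\le N$. Rounding the division points down to integers changes each length by at most $1\le\delta\omega r^k$. The new lengths are thus $\omega\tau_k$, with $\tau_k$ satisfying (10). Take
$$C=Q/d,\qquad F(x)=\frac{A(d\,x)}{\omega d^2},\qquad x^0=\frac{X_0}d,\qquad z=\frac{X_0-W}d.$$
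Since $L/\omega\lesssim\sigma^K$, the problem is normalized for large $N$.

Use the weight $\mu^k$ during the $k$th interval. By (2) and Lemma 5(iii), each step in this interval adds $(X_{k+1}-X_k)/(d\,\omega\tau_k)$ to the iterate. Hence $x^N=X_K/d$. As $Nr^K$ is bounded above and below by positive constants,
$$F_i(x^N)\gtrsim\frac{g^K}N\gtrsim\sigma^{2K}=(r^K)^{2\theta/(1+\theta)}\gtrsim N^{-2\theta/(1+\theta)},$$
while $F(z)=0$.

**(iii)** Let $K\ge1$ be the least integer with $S/L\le\zeta$, so that $M\lesssim1/\zeta$. Take $\tau_k=r^k$ and
$$C=\operatorname{conv}\{X_0,\dots,X_K\},\qquad F=A/L,\qquad z=X_0.$$
Then $F\succeq0$ on $C$ and $F_i(z)\le\zeta$. For small $\zeta$ we have $c_1g^K\ge2S$, so
$$F_i(X_K)-F_i(z)\gtrsim g^K/M\gtrsim\zeta^\theta.$$
The diameter of $C$ is at most $2B$. Dividing points, values and stepsizes by $2B$ makes it at most one and preserves (3). It therefore suffices to make $X_K$ a cluster point. We alternate two phases.

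In the first phase we use $\bar\mu$. The unique minimizer of $F_{\bar\mu}$ on $C$ is $X_0$. Integrating (4) with $y=X_0$ and using (3) shows that, if this weight is kept, then $\liminf F_{\bar\mu}(x^k)=F_{\bar\mu}(X_0)$. We can thus end the phase at an arbitrarily late index $p$, with $x^p$ arbitrarily close to $X_0$.

For the second phase, let $\xi(t)$ leave $X_0$ at time $t_p$ and traverse each edge $[X_k,X_{k+1}]$ at constant speed in time $L\tau_k$. By Lemma 5(iii), $\|\dot\xi\|\le1$, and on the $k$th edge
$$\langle\dot\xi,\xi-y\rangle\le F_{\mu^k}(y)-F_{\mu^k}(\xi)\qquad\text{for }y\in C.\tag{18}$$
At step $l$, use the weight of the edge that $\xi$ follows just after time $t_l$. Add (18) with $y=x(t)$ to (4) with $y=\xi(t)$. This shows that the derivative of $\frac12\|x-\xi\|^2$ is at most $2\alpha_l$, except during at most $K$ steps in which $\xi$ passes a vertex. During those steps it is at most $4B$. Hence, when $\xi$ reaches $X_K$,
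$$\|x(t)-X_K\|^2\le\|x^p-X_0\|^2+\Big(\frac{4L}{1-r}+8BK\Big)\sup_{l\ge p}\alpha_l.$$
The phase ends at the next iterate, which is within $\sup_{l\ge p}\alpha_l$ of $x(t)$. Since $\alpha_l\to0$, repeating the two phases with $x^p\to X_0$ makes $X_K$ a cluster point. □

**Remark 3** In each part of Theorem 4, the lower bound divided by $\kappa$ is also a lower bound for $f$. Letting $\theta$ decrease to $1/\kappa$ shows that the exponents in Corollary 1 and Theorem 2 cannot be replaced by larger ones valid for all $m$ and $n$. This remains true if the constants may depend on $m$ and $\underline\lambda$. In part (iii) the error exceeds $\zeta$ by a factor of order $g^K$ in dimension $K$. So the best constant in Theorem 3 grows at least exponentially with $n$, even for two objectives.

## 6 Conclusion

We have found the best exponents, valid for every dimension and every number of objectives, for the last iterate of the weighting subgradient algorithm when each weight varies within a factor $\kappa$. Under the domination assumption of [4], they are $1/(2\kappa)$ for Lipschitz objectives and $2/(\kappa+1)$ for smooth objectives with unrelaxed constant steps. Without that assumption, on compact sets, the error of the cluster points is bounded by the power $1/\kappa$ of the conflict between the objectives, and this power is optimal in the same sense.

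Two questions remain open. We have not determined the exponent for a fixed number of objectives: for $m=2$, our results only place the quantity that replaces $1/\kappa$ between $1/\kappa$ and $\theta_2(\kappa)<1$. There is also a wide gap between the constant of Theorem 3 and the exponential lower bound of Remark 3.
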